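# Convergence of Primal-Dual Contraction Methods for a Saddle-Point Problem: A Nearest-Point Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Yuan proved that a primal-dual iteration followed by a correction step converges to a solution of a finite-dimensional convex-concave saddle-point problem with bilinear coupling. The assumptions are that a solution exists, that the relaxation parameter lies in $(0,2)$, and that the step sizes satisfy $\tau\sigma(1+\theta)^2\|A^TA\|<4$. This paper gives a simpler, self-contained proof for the whole parameter range. We take a point in the closure of the set of iterates that is nearest to a given solution. That point is a solution, since otherwise one more step would produce a nearer one, and it is then the limit of the sequence. The proof needs no uniform estimate of the progress per step, no summation, and no theory of monotone operators. It also covers the three other algorithms of He and Yuan under their original conditions.

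**Key words.** saddle-point problem, primal-dual method, contraction method, proximal mapping, Fejér monotonicity

**AMS subject classifications.** 90C25, 65K10, 47J25

## 1. Introduction

The problem studied in this paper is

$$
\min_{y\in\mathcal Y}\ \max_{x\in\mathcal X}\ \Phi(x,y):=g(y)+y^TAx-f(x). \tag{1.1}
$$

Here $A\in\mathbb R^{N\times L}$, and $f$ and $g$ are proper, convex, lower semicontinuous (l.s.c.) functions with effective domains $\mathcal X\subset\mathbb R^L$ and $\mathcal Y\subset\mathbb R^N$. A *solution* is a saddle point, that is, a point $u^*=(x^*,y^*)$ of $\Omega:=\mathcal X\times\mathcal Y$ such that

$$
\Phi(x,y^*)\le\Phi(x^*,y)\qquad\forall (x,y)\in\Omega. \tag{1.2}
$$

Throughout, the solution set $\Omega^*$ is assumed to be nonempty.

Problem (1.1) contains both models of He and Yuan [8]. In their main model, which comes from total variation image restoration, $f$ is the indicator function of a closed convex set, and $g$ is $\frac\lambda2\|By-z\|^2$ plus another such indicator function. Closedness of the sets is implicit in [8], where it is needed to solve the subproblems. Existence of a solution is asserted there but must be assumed, as $\Phi(x,y)=xy$ on $\{1\}\times\mathbb R$ shows.

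The methods of [8] start from the following procedure.

> **The primal-dual predictor.** Fix $\tau,\sigma>0$ and $\theta\in\mathbb R$. From $u=(x,y)\in\mathbb R^{L+N}$, compute $\tilde u=(\tilde x,\tilde y)$ by
>
> $$
> \begin{aligned}
> \tilde x&=\arg\max_{x'\in\mathcal X}\Big\{\tau\Phi(x',y)-\tfrac12\|x'-x\|^2\Big\},\\
> \bar x&=\tilde x+\theta(\tilde x-x),\\
> \tilde y&=\arg\min_{y'\in\mathcal Y}\Big\{\sigma\Phi(\bar x,y')+\tfrac12\|y'-y\|^2\Big\}.
> \end{aligned} \tag{1.3}
> $$
>
> In each subproblem, the term of $\Phi$ that does not involve the unknown is omitted.

For $\theta=1$ this is a step of the method of Chambolle and Pock [2]. Algorithm 1 of [8], recalled in section 3.3, follows it with a correction step. The main theorem of that paper [8, Theorem 3.7] states that the algorithm converges to a solution when $\theta\in[-1,1)$, its relaxation parameter $\gamma$ lies in $(0,2)$, and

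$$
\tau\sigma(1+\theta)^2\|A^TA\|<4. \tag{1.4}
$$

For $\theta=-1$, this allows all positive step sizes. The proofs known to us fall into two groups.

- He and Yuan rewrite the problem as a monotone variational inequality. They compute a coercivity constant for the matrix underlying (1.3), bound the correction step size from below, and obtain a decrease proportional to $\|u^k-\tilde u^k\|^2$. Xu and He [13] recently used the same chain for an adaptive variant.
- Latafat and Patrinos [9, Theorem 3.1], Giselsson [6, Theorem 2], and Bùi and Combettes [1, Theorem 4.2 and Remark 4.3] prove results on monotone inclusions in Hilbert spaces that contain the theorem. The last two interpret the correction as a relaxed projection onto a separating half-space, which gives the most transparent earlier proofs we know. They use strong monotonicity and Lipschitz constants to show that the projection moves far enough.

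Both groups proceed in three stages. They bound the progress of a step uniformly from below in terms of the residual $u^k-\tilde u^k$. They deduce that the residual tends to zero. They then pass to the limit along a subsequence, in a variational inequality or in the graph of a maximally monotone operator.

The contributions of this paper are the following.

1. We prove the theorem for (1.1), for every $\gamma\in(0,2)$ and all parameters satisfying (1.4), with none of these three stages. They are replaced by the continuity of the proximal mapping and the choice of one nearest point.
2. We show that the same proof covers Algorithms 2–4 of [8] under their condition $\tau\sigma\|A^TA\|<1$.
3. We give a variant of the algorithm to which the proof applies unchanged, although the step-size bound and the decrease estimate of [8] are false for it. Thus those estimates are not hidden in the argument.

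The ingredients are classical. The one-step inequalities are those of He and Yuan without their constants, and we derive them in full. The underlying principle is that, in finite dimensions, a continuous map has convergent orbits if it has fixed points and moves every other point strictly closer to each of them. It appears in the work of Diaz and Metcalf [3], in Eremin's theory of Fejér mappings [12], and in the theory of paracontractions [5]. Requiring continuity only away from the solutions goes back to Zangwill [14]. Minimizing a function that the map decreases is familiar from the usual proof of Edelstein's fixed-point theorem [4]. Our contribution is to observe that this qualitative route suffices for the methods of [8], for which we have not seen it used.

Section 2 recalls the proximal mapping. Section 3 proves the main theorem, section 4 treats the other algorithms, and section 5 concludes.

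## 2. Preliminaries

For a symmetric positive definite matrix $W$, write $\|u\|_W^2=u^TWu$.

Let $h$ be proper, convex and l.s.c., and let $t>0$. For each $a$, the function $h(w)+\frac1{2t}\|w-a\|^2$ is l.s.c. and strongly convex, so it has a unique minimizer $P_{th}(a)$. We need two standard properties of this proximal mapping [11].

**Lemma 2.1.** *The mapping $P_{th}$ is continuous, and $\hat a=P_{th}(a)$ satisfies*

$$
\tfrac1t(\hat a-w)^T(a-\hat a)\ge h(\hat a)-h(w)\qquad\forall w\in\operatorname{dom}h. \tag{2.1}
$$

*Proof.* Compare $\hat a$ with $\hat a+s(w-\hat a)$, where $0<s\le1$. Minimality and convexity give

$$
0\le s\big(h(w)-h(\hat a)\big)+\tfrac st(\hat a-w)^T(a-\hat a)+\tfrac{s^2}{2t}\|w-\hat a\|^2.
$$

Dividing by $s$ and letting $s\to0$ gives (2.1). Adding (2.1) for the pairs $(a,\hat b)$ and $(b,\hat a)$ gives $\|\hat a-\hat b\|^2\le(\hat a-\hat b)^T(a-b)$. Hence $\|\hat a-\hat b\|\le\|a-b\|$. ∎

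## 3. The primal-dual contraction method

In this section we assume (1.4) and fix $\gamma\in(0,2)$. We use the notation

$$
d=d(u)=u-\tilde u=\begin{pmatrix}p\\ q\end{pmatrix},\qquad
M=\begin{pmatrix}\frac1\tau I&A^T\\ \theta A&\frac1\sigma I\end{pmatrix},\qquad
H=\begin{pmatrix}\frac1\tau I&0\\ 0&\frac1\sigma I\end{pmatrix}.
$$

### 3.1. The prediction step

We add the optimality conditions of the two subproblems in their function-value form, as is done, for example, in [7, 10, 13].

**Lemma 3.1.** *The mapping $u\mapsto d(u)$ is continuous, and $d(u)=0$ implies $u\in\Omega^*$. Moreover, for every $u$,*

$$
(u-u^*)^TMd\ge d^TMd\qquad\forall u^*\in\Omega^*. \tag{3.1}
$$

*Proof.* Completing the squares in (1.3) gives

$$
\tilde x=P_{\tau f}(x+\tau A^Ty),\qquad \tilde y=P_{\sigma g}(y-\sigma A\bar x),
$$

so $d$ is continuous. Since $y=\tilde y+q$ and $\bar x=\tilde x-\theta p$, inequality (2.1) shows that every $u'=(x',y')\in\Omega$ satisfies

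$$
\begin{aligned}
(\tilde x-x')^T\big(\tfrac1\tau p+A^Tq+A^T\tilde y\big)&\ge f(\tilde x)-f(x'),\\
(\tilde y-y')^T\big(\theta Ap+\tfrac1\sigma q-A\tilde x\big)&\ge g(\tilde y)-g(y').
\end{aligned}
$$

In the sum of these inequalities the terms $\tilde y^TA\tilde x$ cancel, leaving

$$
(\tilde u-u')^TMd\ge\Phi(x',\tilde y)-\Phi(\tilde x,y').
$$

If $d=0$, this says that $u=\tilde u$ satisfies (1.2). If $u'=u^*$, the right-hand side is nonnegative by (1.2), and substituting $\tilde u=u-d$ gives (3.1). ∎

### 3.2. The correction step

Every nonzero vector $d=(p,q)$ satisfies

$$
d^TMd\ \ge\ \tfrac1\tau\|p\|^2-|1+\theta|\,\|A\|\,\|p\|\,\|q\|+\tfrac1\sigma\|q\|^2\ >\ 0. \tag{3.2}
$$

Indeed, (1.4) says exactly that this quadratic form in $(\|p\|,\|q\|)$ has negative discriminant. In particular $Md\ne0$. Thus, when $d(u)\neq0$, we can define

$$
T(u)=u-\alpha H^{-1}Md,\qquad \alpha=\gamma\,\frac{d^TMd}{\|H^{-1}Md\|_H^2}>0. \tag{3.3}
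$$

When $d(u)=0$, the point $u$ is already a solution, and we set $T(u)=u$.

### 3.3. Algorithm

> **Algorithm 1 (He and Yuan [8]).** Choose $\gamma\in(0,2)$, parameters $\tau,\sigma>0$ and $\theta$ satisfying (1.4), and any $u^0\in\mathbb R^{L+N}$.
>
> **Prediction step:** Compute $\tilde u^k$ from $u^k$ by (1.3).
>
> **Correction step:** Set $u^{k+1}=T(u^k)$.

### 3.4. Convergence

**Lemma 3.2.** *If $d(u)\ne0$, then $T$ is continuous at $u$, and*

$$
\|T(u)-u^*\|_H<\|u-u^*\|_H\qquad\forall u^*\in\Omega^*.
$$

*Proof.* Since $d$ is continuous, formula (3.3) holds near $u$ and defines a continuous mapping there. By (3.1)–(3.3),

$$
\begin{aligned}
\|u-u^*\|_H^2-\|T(u)-u^*\|_H^2
&=2\alpha(u-u^*)^TMd-\alpha^2\|H^{-1}Md\|_H^2\\
&\ge(2-\gamma)\,\alpha\,d^TMd>0.
\end{aligned} \tag{3.4}
$$

∎

**Theorem 3.3.** *Suppose that (1.1) has a solution, that (1.4) holds, and that $\gamma\in(0,2)$. Then, from every starting point, the iterates of Algorithm 1 converge to a solution of (1.1).*

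*Proof.* Fix $u^*\in\Omega^*$. Let $K$ be the closure of $\{u^0,u^1,\dots\}$, and let $v$ be a point of $K$ nearest to $u^*$ in the $H$-norm. It exists because $K$ is a nonempty closed subset of $\mathbb R^{L+N}$.

Suppose that $d(v)\ne0$. Then $T$ is continuous at $v$ and maps iterates to iterates, so $T(v)\in K$. But Lemma 3.2 says that $T(v)$ is nearer to $u^*$ than $v$ is, a contradiction. Hence $d(v)=0$, and $v\in\Omega^*$ by Lemma 3.1.

Lemma 3.2, applied with the solution $v$, now shows that $\|u^k-v\|_H$ is nonincreasing. Its infimum is zero because $v\in K$. Therefore $u^k\to v$. ∎

*Remark 3.4.* The proof uses only the sign in (3.4), but that inequality also contains the contraction property emphasized in [8]. Since $\|u-T(u)\|_H^2=\gamma\alpha\,d^TMd$, it reads

$$
\|u^{k+1}-u^*\|_H^2\le\|u^k-u^*\|_H^2-\frac{2-\gamma}{\gamma}\|u^k-u^{k+1}\|_H^2\qquad\forall u^*\in\Omega^*.
$$

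## 4. The reduced methods and the case $\theta=1$

The other algorithms of [8] differ from Algorithm 1 only in the choice of the metric and the relaxation parameter. The proof leaves both choices free.

**Corollary 4.1.** *Suppose that $\Omega^*\neq\emptyset$ and that (1.4) holds. In (3.3), replace $H$ by any symmetric positive definite matrix, and replace $\gamma$ by any continuous function from $\{u:d(u)\ne0\}$ to $(0,2)$. Then the iterates still converge to a solution from every starting point.*

*Proof.* Lemma 3.1 and (3.2) involve neither $H$ nor $\gamma$. The proofs of Lemma 3.2 and Theorem 3.3 apply word for word. ∎

**Corollary 4.2.** *Suppose that $\Omega^*\neq\emptyset$ and $\tau\sigma\|A^TA\|<1$. Each of the following iterations converges to a solution from every starting point:*

*(i) $u^{k+1}=u^k-H^{-1}M(u^k-\tilde u^k)$, with $\theta\in[-1,1]$ (Algorithms 2 and 3 of [8]);*

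*(ii) $u^{k+1}=u^k-\rho(u^k-\tilde u^k)$, with $\theta=1$ and $\rho\in(0,2)$ (Algorithm 4 of [8]).*

*Proof.* Condition (1.4) holds in both cases.

(i) For $d\ne0$ we have (compare [8, Lemma 4.2])

$$
\|d-H^{-1}Md\|_H^2=\tau\|A^Tq\|^2+\sigma\theta^2\|Ap\|^2\le\tau\sigma\|A^TA\|\,\|d\|_H^2<\|d\|_H^2.
$$

Expanding the left-hand side gives $\|H^{-1}Md\|_H^2<2d^TMd$. So the continuous function $\gamma(u)=\|H^{-1}Md\|_H^2/(d^TMd)$ takes values in $(0,2)$. It gives $\alpha=1$, and Corollary 4.1 applies.

(ii) Here $M$ is symmetric, and it is positive definite by (3.2). Apply Corollary 4.1 with $M$ in place of $H$ and with $\gamma=\rho$. Then $\alpha=\rho$ and $T(u)=u-\rho d$. ∎

*Remark 4.3.* The usual estimates can fail in the setting of Corollary 4.1. Take $L=N=1$, $f=g=0$, $A=\tau=\sigma=1$ and $\theta=-1$. Then $H=I$, $\Omega^*=\{0\}$, $d=(-y,x)$ and $Md=(x-y,\,x+y)$. Consequently, for $u\neq0$,

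$$
\|d\|=\|u\|,\qquad \alpha=\tfrac12\gamma,\qquad \|T(u)\|^2=\big(1-\gamma+\tfrac12\gamma^2\big)\|u\|^2.
$$

Choose $\gamma(u)=\min\{1,\|u\|^2\}$ and $u^0\ne0$. No iterate vanishes, and $u^k\to0$ by Corollary 4.1. Hence the correction step sizes tend to zero, and so does

$$
\frac{\|u^k\|^2-\|u^{k+1}\|^2}{\|u^k-\tilde u^k\|^2}=\gamma(u^k)-\tfrac12\gamma(u^k)^2.
$$

Thus the step sizes have no positive lower bound, and no decrease estimate of the form [8, (3.28)] holds with a positive constant.

## 5. Conclusions

When a saddle point exists and (1.4) holds, the convergence theorem of He and Yuan follows from two properties of a single iteration. Away from the solutions, the step is continuous, and it strictly reduces the distance to every solution. A nearest point in the closure of the iterates then identifies the limit.

Like the theorem itself, the argument is finite-dimensional, because the nearest point is obtained by compactness. For convergence rates, weak convergence in Hilbert spaces, or parameters that vary with the iteration count, the quantitative analyses in [1, 6, 9, 13] remain the appropriate tools.

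## References

Statement numbers for [1], [6] and [9] refer to the arXiv versions.

[1] M. N. Bùi and P. L. Combettes, *Warped proximal iterations for monotone inclusions*, J. Math. Anal. Appl., 491 (2020), 124315; arXiv:1908.07077.

[2] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vision, 40 (2011), pp. 120–145.

[3] J. B. Diaz and F. T. Metcalf, *On the set of subsequential limit points of successive approximations*, Trans. Amer. Math. Soc., 135 (1969), pp. 459–485.

[4] M. Edelstein, *On fixed and periodic points under contractive mappings*, J. London Math. Soc., 37 (1962), pp. 74–79.

[5] L. Elsner, I. Koltracht, and M. Neumann, *Convergence of sequential and asynchronous nonlinear paracontractions*, Numer. Math., 62 (1992), pp. 305–319.

[6] P. Giselsson, *Nonlinear forward-backward splitting with projection correction*, SIAM J. Optim., 31 (2021), pp. 2199–2226; arXiv:1908.07449.

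[7] B. He, F. Ma, and X. Yuan, *An algorithmic framework of generalized primal-dual hybrid gradient methods for saddle point problems*, J. Math. Imaging Vision, 58 (2017), pp. 279–293.

[8] B. He and X. Yuan, *Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective*, SIAM J. Imaging Sci., 5 (2012), pp. 119–149.

[9] P. Latafat and P. Patrinos, *Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators*, Comput. Optim. Appl., 68 (2017), pp. 57–93; arXiv:1602.08729.

[10] H. Lu and J. Yang, *On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM*, preprint, arXiv:2305.02165, 2023.

[11] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France, 93 (1965), pp. 273–299.

[12] V. V. Vasin and I. I. Eremin, *Operators and Iterative Processes of Fejér Type: Theory and Applications*, de Gruyter, Berlin, 2009.

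[13] S. Xu and B. He, *Adaptive primal dual hybrid gradient algorithms based on average spectrum for saddle point problems*, preprint, arXiv:2603.00644, 2026.

[14] W. I. Zangwill, *Nonlinear Programming: A Unified Approach*, Prentice-Hall, Englewood Cliffs, NJ, 1969.
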